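# CoSaMP: A Short Proof of Signal Recovery by Comparison with One Gradient Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CoSaMP algorithm of Needell and Tropp reconstructs a compressible signal from a small number of noisy linear samples. The standard proofs of its recovery theorem show that each iteration locates most of the signal, that least squares estimates the located part accurately, and that an iterative solver reaches this estimate quickly. This note replaces all three arguments with one inequality, obtained by expanding two squares and subtracting. The result is a self-contained proof of the whole theorem, including running time and storage, under the original restricted isometry hypothesis.

## 1. WHY DOES CoSaMP WORK?

A signal with few significant entries can be recovered from far fewer samples than its length suggests. The difficulty is that nobody tells us where those entries are. CoSaMP [13, 14] proceeds by trial and correction. It selects some promising coordinates, fits the samples using those coordinates, and keeps the largest entries of the fit.

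The usual explanation of its success follows the same plan. One proves that the selected coordinates miss little of the signal, and then that the fit is nearly as accurate as those coordinates allow. An exact fit is expensive, so the running time requires a further study of approximate fits.

There is a shorter explanation, which never asks whether the right coordinates were selected. The *misfit* of an approximation is the distance between its samples and the observed ones. One gradient step on the selected coordinates lowers the misfit almost as much as *any* sparse correction can. In particular, it does almost as well as the correction that leads to the true signal. Least squares does at least as well as the gradient step, and so do the standard iterative solvers from their first iteration onward. Finally, a sparse vector with small misfit must lie close to the signal.

Section 2 states the recovery theorem. Section 3 describes the algorithm and its cost. Section 4 compares the argument with earlier ones and identifies the ideas it borrows. Section 5 proves the error bound.

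## 2. THE MATHEMATICS OF RECOVERY

### 2.1. Notation

A vector $x\in\mathbb C^N$ is *$s$-sparse* if its support has at most $s$ elements. The vector $x_s$ keeps the $s$ entries of $x$ that are largest in magnitude, with ties settled by index, and sets the rest to zero. It is a nearest $s$-sparse vector to $x$. For odd $s$, we read $x_{s/2}$ as $x_{\lceil s/2\rceil}$, which gives the stronger of the two possible statements.

For an index set $T$, the vector $x|_T$ agrees with $x$ on $T$ and vanishes elsewhere. The matrix $\Phi_T$ consists of the columns of $\Phi$ indexed by $T$.

### 2.2. The sampling model

We observe $u=\Phi x+e$, where $\Phi$ is an $m\times N$ matrix with $m\le N$ and $e$ is noise. The *restricted isometry constant* $\delta_n$ of Candès and Tao [5] is the least number for which

$$
\bigl|\,\|\Phi p\|_2^2-\|p\|_2^2\,\bigr|\le\delta_n\|p\|_2^2\qquad\text{for every $n$-sparse }p. \tag{1}
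$$

As in [13], the number $\mathcal L\ge N$ bounds the cost of applying $\Phi$ or $\Phi^*$ to a vector.

### 2.3. The recovery theorem

**THEOREM A (NEEDELL–TROPP).** *Assume that $\delta_{2s}\le 0.025$. Let $u=\Phi x+e$, where $x\in\mathbb C^N$ and $e\in\mathbb C^m$ are arbitrary, and let $\eta>0$. After any number $k\ge 2\log_2(\|x\|_2/\eta)$ of iterations, CoSaMP holds an $s$-sparse vector $a$ with*

$$
\|x-a\|_2\le 35\max\Bigl\{\eta,\ \frac1{\sqrt s}\|x-x_{s/2}\|_1+\|e\|_2\Bigr\}.
$$

*Reaching this accuracy takes time $O(\mathcal L\log(\|x\|_2/\eta))$ and working storage $O(N)$.*

The threshold $0.025$ is the one that the original proof supplies [13, Remark 2.3]. As in that proof, the number of iterations is prescribed in advance. Remark 1 gives a count that depends only on the data. The logarithm in the running time is understood to be at least one.

## 3. THE ALGORITHM

### 3.1. One iteration

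CoSaMP starts from $a^0=0$. Given the approximation $a=a^k$, it performs the following steps.

1. **Proxy.** Set $v=u-\Phi a$ and $y=\Phi^*v$.
2. **Selection.** Set $T=\operatorname{supp}(y_{2s})\cup\operatorname{supp}(a)$, so that $|T|\le 3s$.
3. **Estimation.** Find $b$ supported on $T$ by minimizing the misfit $\|u-\Phi b\|_2$, either exactly or with an iterative solver started at $a$.
4. **Pruning.** Set $a^{k+1}=b_s$.

The analysis uses a single property of the estimate, namely that it fits the samples as well as one gradient step from $a$:

$$
\operatorname{supp}(b)\subset T\quad\text{and}\quad \|u-\Phi b\|_2\le\|u-\Phi(a+g)\|_2,\qquad\text{where } g=y|_T. \tag{2}
$$

### 3.2. Implementation

Each estimation method proposed in [13, 14] has property (2).

- **Exact least squares** has it because $a+g$ is supported on $T$.
- **Conjugate gradient and LSQR** have it after any number $\ell\ge1$ of iterations. Their $\ell$th iterate minimizes the misfit over $a+\operatorname{span}\{g,Gg,\dots,G^{\ell-1}g\}$, where $G=\Phi_T^*\Phi_T$ [1, Ch. 7]. This set contains $a+g$.
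- **Richardson's iteration**, $b\leftarrow b+(\Phi^*(u-\Phi b))|_T$, produces exactly $a+g$ at its first step. Later steps do not increase the misfit, by the calculation (3) below.

We may therefore stop the solver after any fixed positive number of iterations. A pass through steps 1–4 then involves $O(1)$ multiplications by $\Phi$ or $\Phi^*$, $O(1)$ vector operations, and two selections of largest entries. Selection takes time $O(N)$ [6, Ch. 9]. Only $O(1)$ arrays of length at most $N$ are kept. This proves the following.

**THEOREM 1 (COST).** *With a fixed number of solver iterations, one iteration of CoSaMP takes time $O(\mathcal L)$, and the working storage is $O(N)$.*

### 3.3. The error bound

**THEOREM 2 (ERROR DECAY).** *Assume that $\delta_{2s}\le0.025$ and that every estimate satisfies (2). Then, for all $x$, $e$, and $k\ge0$,*

$$
\|x-a^k\|_2\le 0.7^k\|x\|_2+\frac{34}{\sqrt s}\|x-x_{s/2}\|_1+15\|e\|_2 .
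$$

Since $0.7^2<1/2$, the first term is at most $\eta$ once $k\ge2\log_2(\|x\|_2/\eta)$. Theorem A thus follows from Theorems 1 and 2.

## 4. RELATED WORK

Earlier arguments fall into two groups.

**Arguments that track the support.** The original proof [13, 14] has lemmas for identification, support merger, estimation, and pruning. These rest on near-orthogonality and pseudoinverse bounds, and a separate section of [13] treats the iterative solver. Foucart [8], Foucart and Rauhut [9, Theorem 6.27], Song, Xia, and Liu [15], and Zhao and Luo [17] refine this scheme, eventually allowing $\delta_{4s}$ to be about $0.5$. The present note does not compete with those thresholds.

The most compact versions known to us come from generalizations of CoSaMP. Tirer and Giryes [16] use three lemmas. Davenport, Needell, and Wakin [7] avoid the normal equations by passing through the misfit, as we do in (5). They compare $b$ with the part of the true signal that lies on $T$. That choice requires an identification lemma to bound the remainder, and it offers no test that a truncated solver is known to pass. The comparison with $a+g$ removes both difficulties. Table 1 summarizes the differences.

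**Table 1. Ingredients of several analyses of CoSaMP**

| | [13, 14] | [8, 9, 16] | [7] | This proof |
|---|---|---|---|---|
| Proof that the proxy resembles $x-a$ | Yes | Yes | Yes | No |
| Bound on the signal outside $T$ | Yes | Yes | Yes | No |
| Normal equations or pseudoinverse | Yes | Yes | No | No |
| Inexact least squares | Separate analysis | Assumed exact | Assumed exact | Same argument |

**Arguments that track the misfit.** The main idea here comes from this group. Garg and Khandekar [10] analyze iterative hard thresholding by comparing two expansions of the squared misfit, and Lemma 1 adapts their calculation. Blumensath [2] observes that the guarantees for that algorithm persist under any sparse update that fits the samples at least as well. Condition (2) is an analog of his requirement.

Jain, Tewari, and Dhillon [11] and Jain, Tewari, and Kar [12] apply descent arguments to two-stage methods of CoSaMP type. Their algorithms solve a second least-squares problem after pruning. The two-stage theorem in [11] concerns noiseless signals with nonzero entries $\pm1$, while [12] runs the algorithm at an enlarged sparsity level.

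The contribution of this note is to show that a descent argument applies to CoSaMP unchanged and yields all of Theorem A. The surrounding steps are standard, and we prove them for completeness. Proposition 1, the pruning inequality, and the treatment of the tail as noise are from [13]. The polarization argument goes back to [5]. The block decomposition in Lemma 2 is that of Candès, Romberg, and Tao [4], with shifted blocks in the spirit of Cai, Wang, and Xu [3].

## 5. PROOF OF RESULTS

Sections 5.1–5.3 prove Theorem 2, and its hypotheses are in force there. Section 5.4 is a supplement on which Theorem A does not depend.

### 5.1. Restricted isometries of higher order

**PROPOSITION 1 (HIGHER ORDERS).** *For each positive integer $j$, we have $\delta_{js}\le j\,\delta_{2s}$. In particular, $\delta_{3s}\le0.075$ and $\delta_{4s}\le0.1$.*

*Proof.* Write a $js$-sparse vector $p$ as a sum of disjointly supported $s$-sparse vectors $p^1,\dots,p^j$. Polarizing the quadratic form $Q(p)=\|\Phi p\|_2^2-\|p\|_2^2$ gives

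$$
4Q(p)=\sum_{i,l=1}^j\bigl[Q(p^i+p^l)-Q(p^i-p^l)\bigr].
$$

By (1) and the parallelogram law, each bracket has magnitude at most $2\delta_{2s}(\|p^i\|_2^2+\|p^l\|_2^2)$. These bounds add up to $4j\delta_{2s}\|p\|_2^2$. □

### 5.2. The sparse case

**THEOREM 3 (SPARSE ERROR DECAY).** *If $x$ is $s$-sparse, then for every $k\ge 0$,*

$$
\|x-a^{k+1}\|_2\le0.7\,\|x-a^k\|_2+4.5\,\|e\|_2 .
$$

*Consequently, $\|x-a^k\|_2\le0.7^k\|x\|_2+15\|e\|_2$.*

Fix an iteration, and let $r=x-a$ be the current error. The vector $r$ is $2s$-sparse, and $v-\Phi r=e$. The next lemma compares the step $g$ with the ideal step $r$.

**LEMMA 1 (COMPARISON).** *The estimate satisfies $\|u-\Phi b\|_2\le0.33\,\|r\|_2+\|e\|_2$.*

*Proof.* The vector $g=y|_T$ is $3s$-sparse, and $\langle v,\Phi g\rangle=\langle y,g\rangle=\|g\|_2^2$. Hence

$$
\|v-\Phi g\|_2^2=\|v\|_2^2-2\|g\|_2^2+\|\Phi g\|_2^2\le\|v\|_2^2-0.925\,\|g\|_2^2. \tag{3}
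$$

Since $r$ is $2s$-sparse and $g$ retains the $2s$ largest entries of $y$, the Cauchy–Schwarz inequality gives $|\langle v,\Phi r\rangle|=|\langle y,r\rangle|\le\|g\|_2\|r\|_2$. Hence

$$
\|e\|_2^2=\|v-\Phi r\|_2^2\ge\|v\|_2^2-2\|g\|_2\|r\|_2+0.975\,\|r\|_2^2. \tag{4}
$$

Property (2) says that $\|u-\Phi b\|_2\le\|v-\Phi g\|_2$. Subtract (4) from (3), and use $2\|g\|_2\|r\|_2\le0.925\|g\|_2^2+\|r\|_2^2/0.925$, to obtain

$$
\|u-\Phi b\|_2^2-\|e\|_2^2\le\Bigl(\frac1{0.925}-0.975\Bigr)\|r\|_2^2\le(0.33\,\|r\|_2)^2. \qquad\square
$$

*Proof of Theorem 3.* Because $x$ is $s$-sparse, $\|b-b_s\|_2\le\|b-x\|_2$. The vector $x-b$ is $4s$-sparse, and $2/\sqrt{0.9}<2.11$. Therefore

$$
\|x-b_s\|_2\le2\|x-b\|_2\le2.11\,\|\Phi(x-b)\|_2\le2.11\,\bigl(\|u-\Phi b\|_2+\|e\|_2\bigr). \tag{5}
$$

Lemma 1 bounds the right-hand side by $0.7\|r\|_2+4.5\|e\|_2$. The second claim follows by induction, since $a^0=0$ and $0.7\cdot15+4.5=15$. □

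### 5.3. General signals

Now let $x$ be arbitrary, and rank its entries by decreasing magnitude. For $j\ge1$, let $t^j$ be the restriction of $x$ to the entries with ranks $js+1,\dots,(j+1)s$. Then $x-x_s=\sum_jt^j$. Set $\sigma=\sum_j\|t^j\|_2$.

**LEMMA 2 (TAIL).** *We have*

$$
\|x-x_s\|_2\le\sigma,\qquad \|u-\Phi x_s\|_2\le1.05\,\sigma+\|e\|_2,\qquad \sigma\le\frac2{\sqrt s}\|x-x_{s/2}\|_1 .
$$

*Proof.* The first two bounds follow from the triangle inequality, because $\|\Phi t^j\|_2\le1.05\|t^j\|_2$ by (1).

For the third, let $\alpha_1\ge\alpha_2\ge\cdots$ be the magnitudes of the entries of $x$, padded with zeros. Let $I_j$ consist of the $\lfloor s/2\rfloor+1$ consecutive integers ending at $js+1$. Then

$$
\|t^j\|_2\le\sqrt s\,\alpha_{js+1}\le\frac2{\sqrt s}\sum_{i\in I_j}\alpha_i .
$$

The sets $I_j$ are disjoint, and all their elements exceed $\lceil s/2\rceil$. Sum over $j$. □

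*Proof of Theorem 2.* Apply Theorem 3 to the signal $x_s$ with the noise $u-\Phi x_s$. The samples, and hence the iterates, are unchanged. By Lemma 2,

$$
\begin{aligned}
\|x-a^k\|_2&\le\sigma+0.7^k\|x_s\|_2+15\,(1.05\,\sigma+\|e\|_2)\\
&\le0.7^k\|x\|_2+\frac{34}{\sqrt s}\|x-x_{s/2}\|_1+15\|e\|_2 .
\end{aligned}\tag{6}
$$

This proves Theorem 2, and with it Theorem A. □

**REMARK 1.** If no bound on $\|x\|_2$ is available, one can run $k\ge2\log_2(\|u\|_2/\eta)$ iterations instead. Indeed, (1) gives $\|x_s\|_2\le1.02\,(\|u\|_2+\|u-\Phi x_s\|_2)$. Inserting this in the first line of (6) yields the error bound of Theorem A with $37$ in place of $35$.

### 5.4. Supplement: the original iteration constants

On the way to Theorem A, Needell and Tropp prove two intermediate bounds under the hypothesis $\delta_{4s}\le0.1$ [14, Theorems 2 and 3]. Both have contraction factor $0.5$. The additive term is $7.5\|e\|_2$ for sparse signals and $10\nu$ in general, where

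$$
\nu=\|x-x_s\|_2+\frac1{\sqrt s}\|x-x_s\|_1+\|e\|_2 .
$$

These bounds also follow from (2), if we admit the familiar spectral estimate for the proxy (compare [7, 8]).

**PROPOSITION 2 (FASTER DECAY).** *Assume only (2) and $\delta_{4s}\le0.1$. Then*

$$
\|x-a^{k+1}\|_2\le0.45\,\|x-a^k\|_2+8.4\,\nu .
$$

*If $x$ is $s$-sparse, the last term may be replaced by $6.6\|e\|_2$.*

*Proof.* First let $x$ be $s$-sparse. Work in $\mathbb C^U$, where $U=T\cup\operatorname{supp}(x)$, and set $A=\Phi_U$ and $w=y|_U=A^*v$. Since $|U|\le4s$, the eigenvalues of $A^*A$ lie in $[0.9,1.1]$. In the spectral norm, it follows that $\|A\|^2\le1.1$, $\|I-A^*A\|\le0.1$, and $\|I-AA^*\|\le1$.

The vector $g=w|_T$ retains the $2s$ largest entries of $w$, so $\|w-g\|_2\le\|w-r\|_2$. From $v=Ar+e$ we get

$$
w-r=(A^*A-I)r+A^*e,\qquad v-Aw=A(I-A^*A)r+(I-AA^*)e .
$$

Therefore

$$
\|u-\Phi b\|_2\le\|v-Ag\|_2\le\|v-Aw\|_2+\sqrt{1.1}\,\|w-r\|_2\le0.21\|r\|_2+2.1\|e\|_2 .
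$$

Substituting in (5) proves the sparse claim.

For general $x$, apply the sparse claim to $x_s$. The first two bounds of Lemma 2 need only $\delta_s\le 0.1$, and they give

$$
\|x-a^{k+1}\|_2\le\sigma+0.45\,(\|x-a^k\|_2+\sigma)+6.6\,(1.05\,\sigma+\|e\|_2).
$$

Finally, $\sigma+\|e\|_2\le\nu$, because $\|t^1\|_2\le\|x-x_s\|_2$ and $\|t^{j+1}\|_2\le\|t^j\|_1/\sqrt s$ for $j\ge 1$. □
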